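# Universality, $L_p$-Consistency and the Dimension of the Input Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The reproducing kernel Hilbert space (RKHS) of a universal kernel is dense in $L^p$ for every finite $p$ and every input distribution. Yet a regularized kernel method whose loss grows like $|t|^q$ is only known to converge, for all distributions, in $L^q$. We determine when some choice of kernel gives convergence in a stronger $L^p$ norm. On a compact metric space $X$, this is possible if and only if the topological dimension of $X$ is at most two.

If $\dim X\ge 3$, then for every universal kernel and every $p>q$, the $L^p$ error is almost surely unbounded on a generic noiseless problem with a continuous target. The worst-case $L^p$ norm of the regularized solution has exact order $\lambda^{-(1-q/p)/2}$, whichever universal kernel is used. If $\dim X\le 2$, we construct a single continuous kernel that is consistent for all such losses and all finite $p\ge q$.

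## 1. Introduction

Most kernel methods for regression are instances of one scheme. Given a sample $D=((x_i,y_i))_{i\le n}$, a convex loss $\ell$ and a kernel $k$ on $X$ with RKHS $\mathcal H$, one computes
$$
f_{D,\lambda}=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell\big(y_i-f(x_i)\big)+\lambda\|f\|_{\mathcal H}^2. \tag{1}
$$
For (1) to learn every target, $\mathcal H$ must be rich. Steinwart (2001) formalized this requirement as *universality*. Sriperumbudur, Fukumizu and Lanckriet (2010) compared its variants and characterized them by the injectivity of the embedding
$$
\mu\mapsto\int_X k(\cdot,x)\,d\mu(x) \tag{2}
$$
on signed measures. Their motivation was that a universal kernel should enable the algorithm to recover the target, uniformly or in $L^p$. They end by noting that, by a theorem of Carmeli et al. (2010), density in $L^p$ for all input distributions is the same property for every $p\in[1,\infty)$. Cribeiro-Ramallo et al. (2026) have extended this equivalence to unbounded kernels.

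Density says that good approximations exist in $\mathcal H$. It does not say that (1) finds them. This leaves open the question behind these notions: *in which norms can a kernel method learn every target, if we are free to choose the kernel?* We answer it for all finite $L^p$ norms stronger than that of the loss. Sections 1.1 and 1.2 describe the two halves of the answer.

### 1.1 Contribution 1: Every kernel fails from dimension three on

**Convergence in the norm of the loss:** Suppose $\ell(t)$ grows like $|t|^q$. For a universal kernel and slowly decreasing $\lambda$, the risk of (1) converges to the Bayes risk (Christmann and Steinwart, 2007). If the Bayes function is unique, this gives convergence in $L^q$ (Köhler, 2024). Local averaging does more. On $\mathbb R^d$, nearest neighbour regression converges in every $L^p$, $1\le p<\infty$, that contains the response (Stone, 1977).

**Convergence in stronger norms:** Existing results for (1) restrict the problem through source or embedding conditions (Smale and Zhou, 2007; Fischer and Steinwart, 2020). For kernel interpolation, Vazquez and Bect (2009) related convergence for all continuous targets to bounded Lebesgue constants. Such bounds are known for particular kernels and quasi-uniform designs (Hangelbroek et al., 2010; Ehring et al., 2025).

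We show in Theorem 4 that some restriction is unavoidable when $\dim X\ge3$. No continuous kernel makes (1) consistent in $L^p$ for any $p>q$, even when the target is continuous and there is no noise. For $p>2$, the same holds when $\lambda$ is selected by hold-out validation.

**A priori bounds:** The analysis of (1) usually starts from the elementary bound $\sup|f_{D,\lambda}|=O(\lambda^{-1/2})$ and limits its effect by clipping the predictions (Steinwart and Christmann, 2008). Theorem 3 shows that, when $\dim X\ge3$, every universal kernel attains this order, as well as the $L^p$ bounds derived from it.

Both theorems come from the embedding (2). Although it is injective, in dimension three it must send certain signed measures to vectors as short as the Cauchy–Schwarz inequality permits, up to a constant.

### 1.2 Contribution 2: One kernel succeeds up to dimension two

A classical route to $L^p$ estimates is to test an equation against a power of its solution. This works for Markovian energies such as $\int|\nabla f|^2$ (Varopoulos, 1985). In the plane, that energy just fails to define an RKHS. We strengthen it by a logarithmic factor and show that enough of the Markov property survives to control every finite $p$. We then transfer the construction from the square to every compact metric space of dimension at most two (Theorem 5).

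In summary, the paper provides:

- (a) a characterization of the input spaces on which a kernel method can be consistent in an $L^p$ norm stronger than that of its loss;
- (b) the exact worst-case size of the regularized solution, for every universal kernel, on all remaining spaces.

Table 1 collects the results. Section 2 fixes notation, and two elementary inequalities are proved in Appendix A.

| | $\dim X\le2$ | $\dim X\ge3$ |
|---|---|---|
| Density in $L^p$ (known) | every universal kernel | every universal kernel |
| Consistency in $L^q$ (known) | every universal kernel | every universal kernel |
| Consistency in $L^p$ | one kernel for all $\ell$ and $p$ (Theorem 5) | no continuous kernel (Theorem 2) |
| Worst-case $L^p$ norm, bounded responses | $O(1)$ for that kernel (Theorem 5) | $\asymp\lambda^{-(1-q/p)/2}$ for every universal kernel (Theorem 3) |

*Table 1: Summary of results for a loss of order $q$ and $q<p<\infty$.*

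## 2. Definitions & Notation

Throughout, $X$ is a compact metric space and $\|\cdot\|_u$ is the uniform norm. The set $M^1_+(X)$ of Borel probability measures carries the weak topology. Kernels are continuous, so $\|f\|_u\le\kappa\|f\|_{\mathcal H}$ with $\kappa^2=\max_xk(x,x)$. A kernel is *universal* if $\mathcal H$ is dense in $C(X)$. The positive constants $c,C$ may change from line to line.

**Losses:** A *loss of order* $q\in[1,\infty)$ is a convex function $\ell:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $c|t|^q\le\ell(t)\le C|t|^q$ for $|t|\ge1$. Convexity gives, for each $\epsilon>0$,
$$
|t|\le\epsilon+C_\epsilon\,\ell(t),\qquad t\in\mathbb R. \tag{3}
$$
It also shows that every subgradient $\xi\in\partial\ell(t)$ satisfies
$$
|\xi|\le C(1+|t|)^{q-1},\qquad\text{and}\qquad \xi\operatorname{sgn}t\ge c|t|^{q-1}\ \text{ if }|t|\ge1. \tag{4}
$$

**Risks:** Let $\mathbb Q$ be a distribution on $X\times\mathbb R$ with $\mathbb E|y|^q<\infty$, and let $\mathbb P$ be its marginal on $X$. Write $\mathcal R_{\mathbb Q}(f)=\mathbb E\,\ell(y-f(x))$, and let $f_{\mathbb Q,\lambda}$ minimize $\mathcal R_{\mathbb Q}(f)+\lambda\|f\|^2_{\mathcal H}$. We identify a sample $D$ with its empirical distribution.

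We call $\mathbb Q$ *identifiable* if $t\mapsto\mathbb E[\ell(y-t)\mid x]$ has a unique minimizer $f^\star(x)$ for $\mathbb P$-almost every $x$. This is automatic if $\ell$ is strictly convex or if $y$ is a function of $x$.

**Choice of $\lambda$:** A positive sequence $(\lambda_n)$ is *admissible* if $\lambda_n\to0$ and $\limsup_n n\lambda_n>0$.

A *hold-out rule* is given by finite grids $\Lambda_n\subset(0,\infty)$ with $\min\Lambda_n\le1/n$ for all large $n$. It selects any $\lambda\in\Lambda_n$ that minimizes $\mathcal R_{D'}(f_{D,\lambda})$, where $D'$ is an independent sample of size $n$.

**Dimension:** By $\dim$ we mean covering dimension, so that a $d$-manifold has dimension $d$. We use three classical facts about a compact metric space $B$. The first two are in Hurewicz and Wallman (1941, Chapters III and VI), and the third is due to Hurewicz (1933).

- ($D_1$) If $B$ is a countable union of compact sets of dimension at most $2$, then $\dim B\le2$.
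- ($D_2$) If $\dim B\ge3$, there are a continuous $G_0:B\to\mathbb R^3$ and $\rho>0$ such that every continuous map within uniform distance $2\rho$ of $G_0$ has a zero.
- ($D_3$) If $\dim B\le2$, there is a continuous $F:B\to(0,1)^2$ whose fibres are totally disconnected.

## 3. Characterization of $L_p$-Consistency

Section 3.1 states the results. Section 3.2 constructs the signed measures responsible for the failure in dimension three, and Section 3.3 derives that failure. The positive result is proved in Section 4.

**Definition 1 ($L_p$-consistent)** *Let $\ell$ have order $q$ and let $q\le p<\infty$. A kernel is $L_p$-consistent for $\ell$ if there is an admissible sequence $(\lambda_n)$ such that*
$$
\|f_{D,\lambda_n}-f^\star\|_{L^p(\mathbb P)}\to0\quad\text{in probability}
$$
*for every identifiable $\mathbb Q$ with $\mathbb E|y|^p<\infty$, where $D$ consists of $n$ independent draws from $\mathbb Q$.*

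### 3.1 Main results

**Theorem 2 (Characterization)** *For a compact metric space $X$, the following are equivalent.*

- *(a) $\dim X\le2$.*
- *(b) For some loss of order $q$ and some $p\in(q,\infty)$, there is an $L_p$-consistent kernel on $X$.*
- *(c) There is a kernel on $X$ that is $L_p$-consistent for every loss of every order $q$ and every $p\in[q,\infty)$.*

The next three theorems describe the two sides of this dichotomy more precisely.

**Theorem 3 (Worst-case size)** *Let $\dim X\ge3$, let $k$ be universal, let $\ell$ have order $q$, and let $q\le p\le\infty$. For all sufficiently small $\lambda$,*
$$
c\,\lambda^{-\frac12(1-\frac qp)}\ \le\ \sup_{\mathbb Q}\|f_{\mathbb Q,\lambda}\|_{L^p(\mathbb P)}\ \le\ C\,\lambda^{-\frac12(1-\frac qp)},
$$
*where $\mathbb Q$ ranges over the distributions on $X\times[-1,1]$.*

A *noiseless problem* is a pair $(\mathbb P,f^\star)\in M^1_+(X)\times C(X)$, with data $x_i\sim\mathbb P$ and $y_i=f^\star(x_i)$. These pairs form a completely metrizable space. A property is *generic* if it holds on a dense $G_\delta$ subset.

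**Theorem 4 (Generic divergence)** *Let $\dim X\ge3$, let $k$ be universal and let $\ell$ have order $q$. Let $f_n$ be the estimator (1), where either*

- *(a) $\lambda=\lambda_n$ is an admissible sequence, and $p_0=q$; or*
- *(b) $\lambda$ is selected by a hold-out rule, and $p_0=2$.*

*Then, for a generic noiseless problem, almost surely*
$$
\limsup_{n\to\infty}\|f_n-f^\star\|_{L^p(\mathbb P)}=\infty\qquad\text{for all }p>p_0.
$$

**Theorem 5 (Consistency)** *If $\dim X\le2$, there is a universal kernel on $X$ such that the following hold for every loss of order $q$, every $p\in[q,\infty)$ and every $\mathbb Q$ with $\mathbb E|y|^p<\infty$.*

- *(a) $\|f_{\mathbb Q,\lambda}\|^p_{L^p(\mathbb P)}\le C(1+\mathbb E|y|^p)$, with $C$ independent of $\mathbb Q$ and $\lambda$.*
- *(b) If $\mathbb Q$ is identifiable, $\lambda_n\to0$ and $n\lambda_n^{\max(2,q)}\to\infty$, then $\|f_{D,\lambda_n}-f^\star\|_{L^p(\mathbb P)}\to0$ in probability.*

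**Proof of Theorem 2** Theorem 5 gives (a)⇒(c), and (c)⇒(b) is immediate.

For (b)⇒(a), we first show that an $L_p$-consistent kernel is universal. Otherwise (2) vanishes at some $\mu\ne0$ (Sriperumbudur et al., 2010, Theorem 6). Take $\mathbb P=|\mu|/|\mu|(X)$ and a continuous $f^\star$ with $\int f^\star d\mu\ne0$. Every $f\in\mathcal H$ then satisfies
$$
\|f-f^\star\|_{L^1(\mathbb P)}\ge\frac{|\int f^\star d\mu|}{|\mu|(X)}>0,
$$
which excludes consistency. So the kernel is universal, and Theorem 4(a) forces $\dim X\le2$. ∎

**Example 1** *The absolute, pinball and Huber losses have order $1$, and the square loss has order $2$. Hence:*

1. *On $[0,1]^3$, no continuous kernel makes median, quantile or Huber regression $L_2$-consistent.*
2. *On $[0,1]^3$, no continuous kernel makes ridge regression $L_{2+\epsilon}$-consistent.*
3. *On the square, or on any compact surface, one kernel does all of these.*

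**Remark 6** *(a) For $p>\max(q,2)$, Theorem 4 covers every positive sequence $\lambda_n\to0$. Such a sequence is either admissible or a hold-out rule with one-point grids.*

*(b) The negative results apply to kernels on $\mathbb R^d$, $d\ge3$, by restriction to a cube.*

*(c) If $|y|\le1$ is known, clipping to $[-1,1]$ turns convergence in $L^q$ into convergence in every finite $L^p$. Theorem 4 shows that a better kernel cannot replace this step.*

For the square loss, the population solution is $T_{\mathbb P}(T_{\mathbb P}+\lambda)^{-1}f^\star$, where $T_{\mathbb P}$ is the integral operator of $k$. Duality then covers $p<2$ as well.

**Corollary 7 (Ridge regression)** *Let $\Gamma_p(\lambda)$ be the supremum over $\mathbb P$ of the norm of $T_{\mathbb P}(T_{\mathbb P}+\lambda)^{-1}$ on $L^p(\mathbb P)$.*

- *(a) If $\dim X\ge3$, then $\Gamma_p(\lambda)\asymp\lambda^{-|1/2-1/p|}$ as $\lambda\to0$, for every universal kernel and $1\le p\le\infty$.*
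- *(b) For the kernel of Theorem 5, $\sup_\lambda\Gamma_p(\lambda)<\infty$ for $1<p<\infty$.*

**Proof** The operator is self-adjoint, so it suffices to take $p\ge2$. Its value $f$ at $f^\star$ satisfies $\|f\|_{L^2}\le\|f^\star\|_{L^2}$ and $\|f\|_u\le\kappa\lambda^{-1/2}\|f^\star\|_{L^2}$. This gives the upper bound in (a), and Theorem 3 gives the lower bound. Part (b) follows from Theorem 5(a) and linearity. ∎

### 3.2 Signed measures with a small embedding

The next proposition produces a function $g$ that is bounded on a finite set but, at another point, is as large as its RKHS norm allows. Part (c) says that any function that nearly fits the values of $g$, without a substantially larger norm, is close to $g$ in $\mathcal H$.

The proof combines three known devices: the smoothing property of the Radon transform (Natterer, 1986), Maurey's sampling argument (Pisier, 1981), and the nearest-point description of maximal margin classifiers (Bennett and Bredensteiner, 2000).

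**Proposition 8** *Let $\dim X\ge3$, let $k$ be universal, and let $A\subset X$ be finite, possibly empty. There are constants $c,C$ such that, for every sufficiently small $h>0$, there exist $S\subset X\setminus A$, a probability measure $\nu$ on $S$, a point $z\notin A\cup S$ and $g\in\mathcal H$ with the following properties.*

- *(a) $|S|\le2h^{-2}$, $g=0$ on $A$, and $|g|=1$ on $S$.*
- *(b) $c/h\le|g(z)|\le\kappa\|g\|_{\mathcal H}\le C/h$.*
- *(c) For all $f\in\mathcal H$ and $\eta>0$,*
$$
\|f-\eta g\|^2_{\mathcal H}\le\|f\|^2_{\mathcal H}-\eta^2\|g\|^2_{\mathcal H}+2\eta\|g\|^2_{\mathcal H}\Big(\int|f-\eta g|\,d\nu+C\sum_{a\in A}|f(a)|\Big).
$$

**Proof** Let $\Pi$ be the orthogonal projection onto the span of $\{k(\cdot,a):a\in A\}$, and put $k_x=(I-\Pi)k(\cdot,x)$. Since $\Pi f$ depends linearly on $f|_A$,
$$
\|\Pi f\|_u\le C\sum_{a\in A}|f(a)|. \tag{5}
$$
The vectors $k_x$ span a dense subspace of $\mathcal H_A=\{f\in\mathcal H:f|_A=0\}$.

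*Step 1: coordinates.* By ($D_1$), there is a compact $B\subset X\setminus A$ with $\dim B\ge3$. The restrictions of $\mathcal H_A$ are dense in $C(B)$. Indeed, extend a function in $C(B)$ continuously so that it vanishes on $A$, approximate the extension by $f\in\mathcal H$, and subtract $\Pi f$, which is small by (5).

Take $G_0$ and $\rho$ from ($D_2$). Choose finite linear combinations $u_0,\dots,u_3$ of the $k_x$ such that, on $B$, we have $u_0\ge1$ and $G=(u_1,u_2,u_3)/u_0$ is within $\rho$ of $G_0$. Applying ($D_2$) to $G-w$ shows that $G(B)$ contains the ball $K=\{w:|w|\le\rho\}$. A continuous surjection between compact metric spaces has a Borel right inverse, so there is a Borel map $s:K\to B$ with $G(s(w))=w$.

*Step 2: averaging over planes.* Put $\Phi(w)=k_{s(w)}$ on $K$ and $\Phi=0$ elsewhere. Then $\Phi\in L^2(\mathbb R^3;\mathcal H)$. For a unit vector $\theta\in\mathbb R^3$ and $t\in\mathbb R$, define
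$$
v(\theta,t)=\int b(\theta\cdot w-t)\,\Phi(w)\,dw,\qquad b(t)=h^{-1}\operatorname{sgn}(t)\,\mathbf 1_{\{h\le|t|\le2h\}}.
$$
This is the projected embedding of a signed measure carried by two thin parallel layers.

Use the Fourier transform $\hat\Phi(\zeta)=\int e^{-i\zeta\cdot w}\Phi(w)\,dw$. The transform of $v(\theta,\cdot)$ is $\hat b(-r)\hat\Phi(r\theta)$. Since $\int b=0$ and $\int|tb(t)|\,dt=3h$, we have $|\hat b(r)|\le3h|r|$. Plancherel's theorem and polar coordinates give
$$
\iint\|v(\theta,t)\|^2_{\mathcal H}\,dt\,d\theta\le Ch^2\iint r^2\|\hat\Phi(r\theta)\|^2_{\mathcal H}\,dr\,d\theta\le Ch^2\int\|\Phi\|^2_{\mathcal H}\,dw\le Ch^2. \tag{6}
$$
The dimension enters here: $r^2$ is exactly the Jacobian of polar coordinates in $\mathbb R^3$, so no smoothness of $\Phi$ is needed.

By (6), there are $\theta$ and $|t|\le\rho/4$ with $\|v(\theta,t)\|_{\mathcal H}\le Ch$. For $h\le\rho/8$, the mass $\int_K|b(\theta\cdot w-t)|\,dw$ is at least $\rho^2$. Put
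$$
u=\theta_1u_1+\theta_2u_2+\theta_3u_3-tu_0.
$$
At $x=s(w)$ we have $u(x)=u_0(x)(\theta\cdot w-t)$. Dividing $v(\theta,t)$ by the mass, we therefore obtain a random point $x\in B$ such that
$$
|u(x)|\ge h,\qquad\big\|\mathbb E[\sigma_xk_x]\big\|_{\mathcal H}\le Ch,\qquad\text{where }\sigma_x=\operatorname{sgn}u(x).
$$

*Step 3: a finite set.* The average of $\lceil h^{-2}\rceil$ independent copies of $\sigma_xk_x$ has expected squared norm at most $(C^2+\kappa^2)h^2$. Fix a realization that satisfies this bound. Let $v_*$ be the point of least norm in the convex hull of the sampled vectors, and write
$$
v_*=\sum_{x\in S}\nu(x)\,\sigma_xk_x,\qquad\nu(x)>0.
$$
Then $\|v_*\|_{\mathcal H}\le Ch$ and $\langle v_*,u\rangle=\int|u|\,d\nu\ge h$. The norm of $u$ is bounded independently of $h$, so $\|v_*\|_{\mathcal H}\ge ch$.

Minimality gives $\sigma_xv_*(x)=\langle v_*,\sigma_xk_x\rangle\ge\|v_*\|^2_{\mathcal H}$ on $S$. The $\nu$-average of the left side is $\|v_*\|^2_{\mathcal H}$, so equality holds throughout $S$. Thus $g=v_*/\|v_*\|^2_{\mathcal H}$ satisfies (a), and
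$$
\|g\|_{\mathcal H}\le C/h,\qquad\langle g,u\rangle\ge c/h.
$$
Since $u$ is a combination of finitely many fixed vectors $k_x$ with bounded coefficients, some point $z$ has $|g(z)|\ge c/h$. For small $h$, (a) shows that $z\notin A\cup S$. This proves (b).

Finally, let $r=f-\eta g$. Then $\Pi r=\Pi f$, and
$$
\langle r,g\rangle=\|g\|^2_{\mathcal H}\int\sigma_x\,(r-\Pi f)(x)\,d\nu(x).
$$
Insert this in $\|r\|^2=\|f\|^2-\eta^2\|g\|^2-2\eta\langle r,g\rangle$ and use (5) to obtain (c). ∎

### 3.3 Proofs of the negative results

In both proofs, the point $z$ receives a mass that is too small to affect the fit but large enough to affect the $L^p$ norm.

**Proof of Theorem 3** Write $f=f_{\mathbb Q,\lambda}$. Comparison with the zero function gives $\mathcal R_{\mathbb Q}(f)+\lambda\|f\|^2_{\mathcal H}\le C$. Hence $\|f\|_{L^q(\mathbb P)}\le C$ and $\|f\|_u\le C\lambda^{-1/2}$. The upper bound follows from $\|f\|_{L^p}\le\|f\|_u^{1-q/p}\|f\|_{L^q}^{q/p}$.

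For the lower bound, let $\epsilon\in(0,1/2)$ and apply Proposition 8 with $A=\emptyset$ and $h=(\lambda/\epsilon)^{1/2}$. Set
$$
\mathbb P=(1-\tau)\nu+\tau\delta_z,\qquad\tau=\epsilon^2h^q,
$$
with $y=g(x)$ on $S$ and $y=0$ at $z$. By (b), $\mathcal R_{\mathbb Q}(g)\le C\epsilon^2$ and $\lambda\|g\|^2_{\mathcal H}\asymp\epsilon$. Comparison with $g$ gives
$$
\mathcal R_{\mathbb Q}(f)\le C\epsilon,\qquad\|f\|^2_{\mathcal H}\le(1+C\epsilon)\|g\|^2_{\mathcal H}.
$$
By (3) and (c), $\|f-g\|_{\mathcal H}/\|g\|_{\mathcal H}$ tends to zero with $\epsilon$, uniformly in small $h$. Fix $\epsilon$ so small that $|f(z)|\ge|g(z)|/2$. For all small $\lambda$, we then have $\|f\|_{L^p(\mathbb P)}\ge\tau^{1/p}|f(z)|\ge ch^{q/p-1}$, as required. ∎

**Proof of Theorem 4** The $L^p(\mathbb P)$ norms increase with $p$, and a countable intersection of dense $G_\delta$ sets is a dense $G_\delta$ set. It therefore suffices to treat one finite $p>p_0$.

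For $L\in\mathbb N$, let $\mathcal U_L$ be the set of noiseless problems for which
$$
\Pr\big(\|f_n\|_{L^p(\mathbb P)}>L\big)>1-2^{-L}\quad\text{for some }n\ge L.
$$
In case (b), the event is that this inequality for the norm holds at every minimizer of the validation risk. By the Borel–Cantelli lemma, the conclusion holds on $\bigcap_L\mathcal U_L$. By Baire's theorem, it remains to show that each $\mathcal U_L$ is open and dense.

*Openness.* For fixed $n$ and $\lambda$, the map $D\mapsto f_{D,\lambda}$ is continuous into $\mathcal H$. Indeed, along a convergent sequence of samples, the minimizers stay in a ball on which the strongly convex objectives converge uniformly. The event above is therefore open jointly in the sample points and $(\mathbb P,f^\star)$. By the portmanteau theorem, its probability is lower semicontinuous in $(\mathbb P,f^\star)$.

*Density.* Fix a probability measure $\mathbb P_0$ with finite support $A$, a function $f_0\in\mathcal H$, and $\eta\in(0,1/4)$. Such pairs $(\mathbb P_0,f_0)$ are dense. Put $\beta=(p-p_0)/4$ and define $h$ by
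$$
h^{2+\beta}=\lambda_n\ \text{ in case (a)},\qquad h^{2+\beta}=1/n\ \text{ in case (b)}.
$$
Let $n\to\infty$ along a subsequence on which $nh^{2+\beta}\ge c$. From now on, constants may depend on $\mathbb P_0$, $f_0$ and $\eta$.

Take $S,\nu,z,g$ from Proposition 8. Choose $\phi\in C(X)$ with $|\phi|\le1$ and $\phi=g$ on $A\cup S$. With $\tau=h^{p-\beta}$, set
$$
f^\star=f_0+\eta\phi,\qquad\mathbb P=(1-2\eta-\tau)\mathbb P_0+\eta\nu+\eta\operatorname{Unif}(S)+\tau\delta_z.
$$
We show that this problem lies in $\mathcal U_L$ for large $n$. Since $\eta$ is arbitrary, this proves density.

There are $O(h^{-2})$ points in $A\cup S$, and each has expected count at least $ch^{-\beta}$. By Chernoff's bound, with probability tending to one, each has empirical frequency between half and twice its mass. In case (b) this holds in both samples. We work on this event.

The function $\bar f=f_0+\eta g$ equals $f^\star$ on $A\cup S$, and $\|\bar f\|_{\mathcal H}=(1+o(1))\eta\|g\|_{\mathcal H}$. We claim that, with probability tending to one,
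$$
\mathcal R_D(f_n)=O(h^\beta),\qquad\|f_n\|_{\mathcal H}\le(1+o(1))\,\eta\|g\|_{\mathcal H}. \tag{7}
$$

In case (a), Markov's inequality bounds the frequency of $z$ by $\tau h^{-\beta}$, with probability at least $1-h^\beta$. Then
$$
\mathcal R_D(\bar f)\le C\tau h^{-\beta-q}=Ch^{2\beta},\qquad\lambda_n\|\bar f\|^2_{\mathcal H}\asymp h^\beta.
$$
Comparing $f_n$ with $\bar f$ in (1) gives (7).

In case (b), $n\tau=h^{2\beta}\to0$, so with probability tending to one neither sample contains $z$. Then $\mathcal R_D(\bar f)=0$, and hence $\|f_{D,\lambda}\|_{\mathcal H}\le\|\bar f\|_{\mathcal H}$ for every $\lambda$. The smallest value in the grid gives training risk at most $\|\bar f\|^2_{\mathcal H}/n=O(h^\beta)$. The training and validation risks of any function are within a factor $4$ of each other. So every minimizer of the validation risk satisfies (7).

By (7), (3) and the lower bounds on the frequencies,
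$$
\int|f_n-\bar f|\,d\nu+\sum_{a\in A}|f_n(a)-f_0(a)|=o(1).
$$
Proposition 8(c), applied to $f_n-f_0$, now gives $\|f_n-\bar f\|_{\mathcal H}=o(1/h)$. Therefore $|f_n(z)|\ge c/h$, and
$$
\|f_n\|^p_{L^p(\mathbb P)}\ge c\,\tau h^{-p}=c\,h^{-\beta}\to\infty.\qquad∎
$$

## 4. Consistent Kernels in Dimension at Most Two

For $N\ge2$, let $\Psi_N$ consist of the functions $\psi(t)=\int_0^tw$, where $w$ is even and locally Lipschitz, $w$ is positive and nondecreasing on $(0,\infty)$, and $w(t)/t^N$ is nonincreasing there. For such functions,
$$
\frac{t\,w(t)}{N+1}\le\psi(t)\le t\,w(t),\qquad t\ge0. \tag{8}
$$

### 4.1 Main result

The following property is our substitute for the Markov property.

**Proposition 9** *If $\dim X\le2$, there are a universal kernel on $X$ and constants $c_N>0$ with the following property. For every $N\ge2$, $\psi\in\Psi_N$ and $f\in\mathcal H$, there is $g\in\mathcal H$ such that $\langle f,g\rangle_{\mathcal H}\ge0$ and, pointwise on $X$,*
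$$
fg\ge0,\qquad c_N|\psi\circ f|\le|g|\le|\psi\circ f|.
$$

We first derive consistency from it. The kernel is then constructed in Sections 4.2–4.4.

**Proof of Theorem 5** Write $f_\lambda=f_{\mathbb Q,\lambda}$. By the general representer theorem (Steinwart and Christmann, 2008, Theorem 5.8), there is a measurable $\xi(x,y)\in\partial\ell(y-f_\lambda(x))$ with
$$
2\lambda f_\lambda=\mathbb E[\xi\,k(\cdot,x)]. \tag{9}
$$
For $L\ge1$, take $w(t)=|t|^{p-q}\min(1,|t|/L)$. The corresponding $\psi$ belongs to $\Psi_N$ with $N=p-q+2$. Let $g$ be given by Proposition 9 for $f_\lambda$. Then (9) yields $\mathbb E[\xi g(x)]\ge0$.

Put $Y=2+2|y|$. Where $|f_\lambda(x)|>Y$, the residual $y-f_\lambda(x)$ has sign opposite to $g(x)$ and modulus at least $|f_\lambda(x)|/2\ge1$. By (4), there we have
$$
\xi g\le-c\,|f_\lambda|^{q-1}|\psi(f_\lambda)|.
$$
Elsewhere, $\xi g\le CY^{q-1}\psi(Y)$. Taking expectations and using (8),
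$$
\int_{\{|f_\lambda|>L\}}|f_\lambda|^p\,d\mathbb P\le C\,\mathbb E\big[Y^p\min(1,Y/L)\big], \tag{10}
$$
with $C$ independent of $\mathbb Q$, $\lambda$ and $L$. The case $L=1$ proves (a). Letting $L\to\infty$ shows that the functions $|f_\lambda|^p$ are uniformly integrable.

For (b), note that $\mathcal R_{\mathbb Q}(f^\star)\le\mathcal R_{\mathbb Q}(0)$ implies $f^\star\in L^q(\mathbb P)$. The risk is continuous on $L^q(\mathbb P)$, in which $\mathcal H$ is dense. Hence $\mathcal R_{\mathbb Q}(f_\lambda)\to\mathcal R_{\mathbb Q}(f^\star)$ as $\lambda\to0$.

Every sequence $\lambda\to0$ thus has a subsequence along which the conditional excess risk tends to zero almost everywhere. The conditional risk is convex and has a unique minimizer, so $f_\lambda\to f^\star$ almost everywhere along that subsequence. Vitali's theorem now gives $f_\lambda\to f^\star$ in $L^p(\mathbb P)$.

It remains to bound the sampling error. Let $Z_i=\xi(x_i,y_i)k(\cdot,x_i)$. By (9), the vector $\mathbb EZ_1-\frac1n\sum_iZ_i$ is a subgradient of the objective (1) at $f_\lambda$. Strong convexity gives
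$$
\|f_{D,\lambda}-f_\lambda\|_{\mathcal H}\le\frac1{2\lambda}\Big\|\frac1n\sum_{i=1}^n(Z_i-\mathbb EZ_i)\Big\|_{\mathcal H}.
$$
Define $s\in(1,2]$ by $1-1/s=1/\max(2,q)$. Then $s(q-1)\le q$, so (4) and (a) bound $\mathbb E\|Z_1\|^s_{\mathcal H}$ uniformly in $\lambda$. In a Hilbert space, symmetrization gives $\mathbb E\|\sum_i(Z_i-\mathbb EZ_i)\|^s\le2^sn\,\mathbb E\|Z_1\|^s$. Consequently,
$$
\mathbb E\|f_{D,\lambda}-f_\lambda\|_u\le C\lambda^{-1}n^{-1/\max(2,q)},
$$
which proves (b). ∎

### 4.2 An energy on the interval

In this subsection, $f$ and $g$ are continuous on $[0,1]$ and vanish at both endpoints. Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$. For $I=[l,r]$, write
$$
\Delta_If=f(r)-f(l),\qquad\delta_If=f(l)-2f\big(\tfrac{l+r}2\big)+f(r).
$$
Define $t_j(f,g)=2^j\sum_{I\in\mathcal D_j}\Delta_If\,\Delta_Ig$. Then $t_0=0$, and splitting each interval in two gives
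$$
e_j(f,g):=t_{j+1}(f,g)-t_j(f,g)=2^j\sum_{I\in\mathcal D_j}\delta_If\,\delta_Ig.
$$
For smooth functions, $\sum_je_j(f,g)=\int f'g'$. We strengthen this form with the weights $m_j=(j+1)^4$:
$$
E(f,g)=\sum_{j\ge0}m_j\,e_j(f,g).
$$
We write $E_J$ for the sum over $j<J$, and abbreviate $E(f)=E(f,f)$.

To control the effect of a nonlinearity, we use
$$
U(a,b)=|b-a|^{3/2}\Big|\int_a^b|t|^{-1/2}dt\Big|.
$$
For $a\ne b$, it satisfies
$$
\frac{|b-a|^{5/2}}{\max(|a|,|b|)^{1/2}}\le U(a,b)\le3(b-a)^2. \tag{11}
$$
Put $u_j(g)=2^j\sum_{[l,r]\in\mathcal D_j}U(g(l),g(r))$. Then $u_0(g)=0$, and Lemma 12 in Appendix A gives
$$
u_{j+1}(g)\le\tfrac34u_j(g)+Ce_j(g,g).
$$
Hence $u_j(g)\le C\sum_{i<j}(3/4)^{j-i}e_i(g,g)$. Since $m_j\le m_im_{j-i}$, we obtain
$$
\sum_{j\le J}m_ju_j(g)\le C\,E_J(g) \tag{12}
$$
with an absolute constant. This plays the part of Hardy's inequality in the composition theorem of Bourdaud and Meyer (1991).

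**Lemma 10** *Let $\psi\in\Psi_N$ have derivative $w$ equal to a constant $W$ on $[T,\infty)$, where $T>0$. Put $\gamma(t)=\int_0^t\sqrt w$. If $E(f)<\infty$ and $|f|\le M$, then $E(\psi\circ f)\le C(\psi,M)E(f)$, and*
$$
E(f,\psi\circ f)\ge\tfrac12E(\gamma\circ f)-C_NWTM, \tag{13}
$$
*where $C_N$ depends only on $N$.*

**Proof** Compare the value of $f$ at the midpoint of $I$ with the average of its endpoint values. Since $w$ is Lipschitz on $[-M,M]$,
$$
|\delta_I(\psi\circ f)|\le C(\psi,M)\big(|\delta_If|+(\Delta_If)^2\big).
$$
By (11), $(\Delta_If)^4\le3M^2U(f(l),f(r))$. The first assertion now follows from (12).

For the second, put $g=\gamma\circ f$ and
$$
\begin{aligned}
V(a,b)&=(b-a)\big(\psi(b)-\psi(a)\big)-\big(\gamma(b)-\gamma(a)\big)^2\\
&=\frac12\int_a^b\!\!\int_a^b\big(\sqrt{w(s)}-\sqrt{w(t)}\big)^2ds\,dt.
\end{aligned}\tag{14}
$$
Then $t_j(f,\psi\circ f)=t_j(g,g)+d_j$, where
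$$
d_j=2^j\sum_{[l,r]\in\mathcal D_j}V(f(l),f(r))\ge0,\qquad d_0=0.
$$
Sum by parts, discard the nonnegative boundary term, and use $m_j-m_{j-1}\le4m_j/(j+1)$. This gives
$$
E_J(f,\psi\circ f)\ge E_J(g)-\sum_{1\le j<J}\frac{4m_j}{j+1}\,d_j.
$$

By Lemma 13, $d_j\le C_Nu_j(g)$. By (12), there is an index $j_N$, depending only on $N$, such that the terms with $j>j_N$ sum to at most $\frac12E_J(g)$.

For the remaining terms, note that the integrand in (14) is at most $W$ and vanishes unless $|s|<T$ or $|t|<T$. Thus $V(a,b)\le4WTM$ for $|a|,|b|\le M$, and $d_j\le4^{j+1}WTM$. The terms with $j\le j_N$ therefore sum to at most $C_NWTM$. Letting $J\to\infty$ proves (13). ∎

### 4.3 The square

Let $\mathcal F$ be the space of continuous functions on $[0,1]^2$ that vanish on the boundary and satisfy
$$
\|f\|^2_{\mathcal F}=\int_0^1\big[E(f(\cdot,s))+E(f(s,\cdot))\big]\,ds<\infty.
$$
It contains $C_c^\infty((0,1)^2)$, because the second differences of a smooth function on $\mathcal D_j$ are $O(4^{-j})$.

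**Lemma 11** *The unit ball of $\mathcal F$ is relatively compact in the uniform norm. For every $\epsilon>0$ there is $a>0$ such that*
$$
\|f\|_u^2\le\epsilon\big(\|f\|^2_{\mathcal F}+a\|f\|^2_{L^2}\big),\qquad f\in\mathcal F.
$$

**Proof** Let $g$ be a function on the interval with $E(g)<\infty$. Let $g_j$ be its piecewise linear interpolant on $\mathcal D_j$, and put $v_j=(g_{j+1}-g_j)'$. Then $\|v_j\|_{L^2}^2=e_j(g,g)$ and $g'=\sum_jv_j$ in $L^2$.

The function $v_j$ has $K=2^{j+1}$ steps of equal length. Its Fourier coefficients therefore satisfy
$$
|\hat v_j(\zeta)|\le\min(1,K/|\zeta|)\,b_\zeta,\qquad\zeta\in\mathbb Z,
$$
where $b_\zeta$ is $K$-periodic and the sum of $b_\zeta^2$ over one period is $\|v_j\|_{L^2}^2$. Summing period by period gives
$$
\sum_\zeta\log^2(2+|\zeta|)\,|\hat v_j(\zeta)|^2\le C(j+1)^2\|v_j\|^2_{L^2}.
$$
By Cauchy–Schwarz, $\sum_j(j+1)\|v_j\|_{L^2}\le CE(g)^{1/2}$. Also $|\hat g(0)|\le\|g'\|_{L^2}$. The triangle inequality then yields
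$$
\sum_\zeta\varrho(\zeta)|\hat g(\zeta)|^2\le CE(g),\qquad\varrho(\zeta)=(1+\zeta^2)\log^2(2+|\zeta|).
$$

Apply this to the rows and columns of $f\in\mathcal F$. By Parseval's identity,
$$
\sum_{\zeta\in\mathbb Z^2}\big(\varrho(\zeta_1)+\varrho(\zeta_2)\big)|\hat f(\zeta)|^2\le C\|f\|^2_{\mathcal F}.
$$
In two dimensions, $\sum_\zeta(\varrho(\zeta_1)+\varrho(\zeta_2))^{-1}<\infty$. Hence the tails of $\sum_\zeta|\hat f(\zeta)|$ tend to zero uniformly on the unit ball of $\mathcal F$. Since each coefficient is at most $\|f\|_{L^2}$ in modulus, both assertions follow. ∎

### 4.4 General spaces of dimension at most two

By ($D_3$), the space $X$ lies over the square with totally disconnected fibres. We separate the points of each fibre by attaching a Cantor family of sheets. This is a version of the partial products of Pasynkov (1965). Related gluings were used for analysis and probability by Laakso (2000) and Barlow and Evans (2004).

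**Proof of Proposition 9** *Step 1: sheets.* Take $F$ from ($D_3$). Suppose $x\ne x'$ and $F(x)=F(x')=t$. The compact, totally disconnected fibre $F^{-1}(t)$ is covered by two disjoint open subsets of $X$, one containing $x$ and the other $x'$. By compactness, they cover $F^{-1}(O)$ for some open $O\subset(0,1)^2$ containing $t$. So a continuous sign $\sigma:F^{-1}(O)\to\{\pm1\}$ separates $x$ and $x'$. It also separates all nearby pairs.

By Lindelöf's theorem, a sequence $(O_i,\sigma_i)_{i\ge1}$ separates all pairs of distinct points that share a fibre. We pad the sequence with constant signs if necessary. Extend $\sigma_i$ by $1$ outside $F^{-1}(O_i)$, and define
$$
\Omega=[0,1]^2\times\{\pm1\}^{\mathbb N},\qquad\iota(x)=\big(F(x),(\sigma_i(x))_i\big).
$$
Write $\omega^i$ for $\omega$ with its $i$th sign reversed. Call $f\in C(\Omega)$ *compatible* if it vanishes when $t$ is on the boundary of the square, and if
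$$
f(t,\omega)=f(t,\omega^i)\quad\text{whenever }t\notin O_i.
$$

Although $\iota$ need not be continuous, $f\circ\iota$ is continuous for every compatible $f$. Indeed, if $x_n\to x$, every limit point of $\iota(x_n)$ differs from $\iota(x)$ only in signs $i$ with $F(x)\notin O_i$. By compatibility and continuity, changing any set of these signs leaves the value of $f$ unchanged.

*Step 2: the Hilbert space.* Let $a_i$ be the constant of Lemma 11 for $\epsilon=4^{-i}$, and let $d\omega$ be the uniform product measure. Let $\mathcal G$ consist of the compatible functions for which
$$
\|f\|^2_{\mathcal G}=\int\|f(\cdot,\omega)\|^2_{\mathcal F}\,d\omega+\sum_i\frac{a_i}4\iint\big(f(t,\omega)-f(t,\omega^i)\big)^2dt\,d\omega \tag{15}
$$
is finite.

Expand $f=\sum_\alpha f_\alpha(t)\,\omega_\alpha$ in the Walsh functions $\omega_\alpha=\prod_{i\in\alpha}\omega_i$, where $\alpha\subset\mathbb N$ is finite. Parseval's identity gives
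$$
\|f\|^2_{\mathcal G}=\sum_\alpha\Big(\|f_\alpha\|^2_{\mathcal F}+\sum_{i\in\alpha}a_i\|f_\alpha\|^2_{L^2}\Big).
$$
There are $2^{i-1}$ sets $\alpha$ with maximum $i$. By the choice of $a_i$ and Cauchy–Schwarz,
$$
\sum_{\max\alpha>J}\|f_\alpha\|_u\le\Big(\sum_{i>J}2^{i-1}4^{-i}\Big)^{1/2}\|f\|_{\mathcal G}\le2^{-J/2}\|f\|_{\mathcal G}.
$$
Together with Lemma 11, this shows that the unit ball of $\mathcal G$ is relatively compact in $C(\Omega)$. In particular,
$$
\|f\|_u\le C\|f\|_{\mathcal G}. \tag{16}
$$
Uniform limits preserve compatibility, and (15) is lower semicontinuous under uniform convergence by Fatou's lemma. Hence $\mathcal G$ is complete. It is therefore an RKHS, with some kernel $k_{\mathcal G}$.

*Step 3: the kernel.* Set
$$
k(x,x')=k_{\mathcal G}(\iota(x),\iota(x')).
$$
Its RKHS is $\mathcal H=\{f\circ\iota:f\in\mathcal G\}$, with the quotient norm. By Steps 1 and 2, the unit ball of $\mathcal H$ is relatively compact in $C(X)$, and hence equicontinuous. Thus $x\mapsto k(\cdot,x)$ is continuous into $\mathcal H$, and $k$ is continuous.

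Consider the functions $\phi(t)\,\omega_\alpha$, where $\phi$ is smooth and compactly supported in $(0,1)^2\cap\bigcap_{i\in\alpha}O_i$. They span an algebra contained in $\mathcal G$. After composition with $\iota$, this algebra separates the points of $X$ and has no common zero. By the Stone–Weierstrass theorem, $k$ is universal.

*Step 4: the inequality.* Let $0\ne f\in\mathcal H$, and let $\bar f\in\mathcal G$ have least norm subject to $\bar f\circ\iota=f$. Then
$$
\langle f,\bar g\circ\iota\rangle_{\mathcal H}=\langle\bar f,\bar g\rangle_{\mathcal G},\qquad\bar g\in\mathcal G. \tag{17}
$$
Put $M=\|\bar f\|_u$ and $T=\epsilon M$, with $\epsilon\in(0,1/2]$ to be chosen. Given $\psi\in\Psi_N$ with derivative $w$, define
$$
\tilde w(t)=w(\min(|t|,T)),\qquad W=w(T),
$$
and let $\tilde\psi(t)=\int_0^t\tilde w$ and $\gamma(t)=\int_0^t\sqrt{\tilde w}$. Then $\tilde\psi\in\Psi_N$, and
$$
\epsilon^N|\psi|\le|\tilde\psi|\le|\psi|\quad\text{on }[-M,M]. \tag{18}
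$$

The function $\tilde\psi\circ\bar f$ is compatible. It belongs to $\mathcal G$ by Lemma 10 and because $\tilde\psi$ is Lipschitz. Apply (13) to almost every row and column in the first term of (15), and use $V\ge0$ from (14) in the second. This gives $\gamma\circ\bar f\in\mathcal G$ and
$$
\langle\bar f,\tilde\psi\circ\bar f\rangle_{\mathcal G}\ge\tfrac12\|\gamma\circ\bar f\|^2_{\mathcal G}-2C_N\,\epsilon WM^2.
$$
By (16),
$$
\|\gamma\circ\bar f\|_{\mathcal G}\ge c\,\gamma(M)\ge c\sqrt W\,(M-T)\ge c\sqrt W\,M/2.
$$
The inner product is therefore nonnegative for some $\epsilon=\epsilon_N$ that does not depend on $f$ or $\psi$. By (17) and (18), $g=\tilde\psi\circ f$ has the required properties, with $c_N=\epsilon_N^N$. For $f=0$, take $g=0$. ∎

## 5. Conclusions & Discussion

As a property of approximation, universality does not distinguish between the $L^p$ norms. We have shown that learning does. A kernel method can be consistent in a finite $L^p$ norm stronger than that of its loss exactly when the input space has dimension at most two. The transition is abrupt. Up to dimension two, one kernel keeps the regularized solution bounded in every finite $L^p$ for bounded responses. From dimension three on, every universal kernel attains the largest order that the elementary bounds allow.

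The two sides have different sources. In the plane, a logarithmic strengthening of the Dirichlet energy already gives an RKHS. In three dimensions, averaging over planes gains a full derivative, however rough the kernel is.

The negative results concern a fixed kernel, with $\lambda$ prescribed in advance or selected by hold-out on the training loss. They do not cover kernels that vary with the sample, or tuning rules that monitor the $L^p$ norm. Genericity refers to the weak topology and does not assert that the input distribution has a density. On the positive side, our kernel is very rough and serves to establish existence. It would be useful to know whether a kernel with a closed form has the same property.

## Appendix A. Supplementary Results

**Lemma 12** *There is an absolute constant $C$ such that, for all real $a,b,v$,*
$$
2U(a,v)+2U(v,b)\le\tfrac34U(a,b)+C(a-2v+b)^2.
$$

**Proof** For $m=(a+b)/2$, the definition gives
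$$
2U(a,m)+2U(m,b)=2^{-1/2}U(a,b).
$$
Fix $\zeta\in(0,1)$ with $2^{-1/2}(1+\zeta)^{3/2}(1+6\sqrt\zeta)\le3/4$. Since $U$ is symmetric and $2(m-v)=a-2v+b$, it suffices to prove
$$
U(a,v)\le(1+\zeta)^{3/2}(1+6\sqrt\zeta)\,U(a,m)+C(v-m)^2.
$$

Put $L=|m-a|$. If $|v-m|\ge\zeta L$, then (11) gives $U(a,v)\le3(1+1/\zeta)^2(v-m)^2$.

Otherwise $|v-a|\le(1+\zeta)L$, and it is enough to check that
$$
\Big|\int_m^v|t|^{-1/2}dt\Big|\le6\sqrt\zeta\,\Big|\int_a^m|t|^{-1/2}dt\Big|.
$$
If $|m|\le2L$, the left integral is at most $3\sqrt{\zeta L}$ in modulus and the right one is at least $\sqrt{L/3}$. If $|m|>2L$, the corresponding bounds are $\zeta L(|m|/2)^{-1/2}$ and $L(3|m|/2)^{-1/2}$. The inequality follows in both cases. ∎

**Lemma 13** *For $\psi\in\Psi_N$ and $\gamma(t)=\int_0^t\sqrt w$, the function in (14) satisfies $V(a,b)\le C_NU(\gamma(a),\gamma(b))$.*

**Proof** Assume $a\ne b$. Put $M=\max(|a|,|b|)$, $L=|b-a|\le2M$ and $W=w(M)$. Between $a$ and $b$ we have $W(1-L/M)_+^N\le w\le W$. So the oscillation of $\sqrt w$ there is at most $N\sqrt W\,L/M$, and (14) gives
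$$
V(a,b)\le N^2WL^2(L/M)^2.
$$
The same interval contains a subinterval of length $L/4$ on which $|t|\ge M/2$. Hence $|\gamma(b)-\gamma(a)|\ge2^{-N/2}\sqrt W\,L/4$, while $\max(|\gamma(a)|,|\gamma(b)|)\le\sqrt W\,M$. By (11),
$$
U(\gamma(a),\gamma(b))\ge c\,WL^2(L/M)^{1/2},
$$
with $c$ depending only on $N$. Since $L/M\le2$, the claim follows. ∎
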